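# On the Iteration and Operation Complexity of Approximate Joint LP Decoding of LDPC Codes and Finite-State Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Pfister proved that an iterative method solves the joint linear-programming (LP) decoding problem for a low-density parity-check (LDPC) code and a finite-state channel (FSC) to within δ per symbol. Their theorem gives no rate and requires a serial schedule. We present two solvers with explicit rates, each returning an exactly feasible point and a dual bound. Fix the channel, and suppose the branch metrics are finite with bounded mean-square spread. If the state diagram is strongly connected and aperiodic, the code has bounded degrees, and all checks have degree at least three, then a fully parallel decoder needs O(1/δ) iterations, independently of the block length N. This order is worst-case optimal among local decoders. For an arbitrary binary-input FSC and an arbitrary parity-check matrix with |H| nonzero entries, an asynchronous decoder needs O((N+|H|)/δ) real operations.

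## I. Introduction

Turbo equalization (TE) [1] decodes a code and a channel with memory by exchanging messages between them. One iteration takes time linear in N, but convergence is not guaranteed. The LP decoder of Feldman, Wainwright and Karger [2] has a well-defined output and a maximum-likelihood certificate. Flanagan [3] and Kim and Pfister [4] extended it to the joint decoding of a code and an FSC.

For memoryless channels, Vontobel and Koetter [5] proposed coordinate ascent on a softened dual of the LP. Burshtein [6] proved that a serial schedule finds a feasible point within δN of the optimum in O(N) operations for fixed δ. He assumes bounded metrics, bounded degrees, and check degrees at least three. By our count, his method of proof gives order N/δ³. Barman et al. [7] bound the objective error of ADMM after T iterations by O(N/T), but the vector they bound need not be feasible. The general-purpose solvers of Sherman [10] and of Jambulapati and Tian [11] bring every constraint within δ in O(δ⁻¹ log N) iterations. The violations must then still be removed, and along a trellis they can accumulate.

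For channels with memory, the closest result is the convergence theorem of Kim and Pfister [8], [9]. It does not bound the number of iterations, and it covers a cyclic schedule that runs a BCJR update for each bit. We know of no later bound for the joint LP that is linear in N.

In this paper, we strengthen that theorem in two directions. The bounds quoted here are for a fixed channel and finite metrics of bounded mean-square spread.

- For strongly connected aperiodic channels and bounded-degree codes with check degrees at least three, O(1/δ) parallel iterations suffice (Theorem 7). This improves on [6], and on what [11] gives, even for memoryless channels. No local decoder has a better worst-case order (Theorem 11).
- For every binary-input FSC and every parity-check matrix, O((N+|H|)/δ) operations suffice (Theorem 10). For an LDPC code, this is the order of cost of O(1/δ) TE iterations.

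The key to the first result is a local repair step. Its cost depends on a fixed moment of the constraint violations rather than on their maximum, and this eliminates log N. Both solvers differ from the unmodified algorithm of [8], whose convergence we do not settle.

Several ingredients are borrowed. Soft minima come from [5], and mixing with the all-½ vector to gain feasibility comes from [6]. Tying the regularization of a node to its multipliers is Sherman's idea [10], and the two-stage update is dual extrapolation [12]. Updating nodes at rates set by local curvature appears in [13], and local clocks appear in [14]. The splitting of checks follows [15], and the merging of trellis sections is familiar from parallel Viterbi decoding [16].

Sec. II recalls the joint LP. Secs. III and IV derive and analyze the two solvers, Sec. V proves the lower bound, and Sec. VI concludes.

## II. Background: Joint LP Decoder

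### A. Notation

We mostly follow [8]. Check $j$ of the matrix $H$ involves the bits $\mathcal N(j)$, and $\mathcal E_j$ is its set of even patterns. The trellis has nonempty state sets $\mathcal S_0,\dots,\mathcal S_N\subseteq\mathcal S$, and $\sigma=\max\{2,|\mathcal S|\}$. Section $\mathcal T_i$ has at most $2|\mathcal S|^2$ edges $e$. Each has an initial state $s(e)\in\mathcal S_{i-1}$, a final state $s'(e)\in\mathcal S_i$, an input bit $x(e)$, and a finite metric $b_{i,e}$. As in any binary-input FSC, every state of $\mathcal S_{i-1}$ has an outgoing edge for each input.

The *spread* of section $i$ is $\beta_i=\max_e b_{i,e}-\min_e b_{i,e}$. Subtracting a constant from each section, we assume $0\le b_{i,e}\le\beta_i$. We write $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. An *operation* is a real arithmetic operation, comparison, exponential or logarithm.

**Definition 1.** For $1\le\nu\le N$, the trellis is *$\nu$-connected* if, for $0\le i\le N-\nu$, a path joins each state of $\mathcal S_i$ to each state of $\mathcal S_{i+\nu}$.

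A strongly connected aperiodic state diagram has this property for some $\nu$ independent of $N$. Memoryless channels and both dicode channels of [8] have $\nu=1$, and the PR2 channel has $\nu=2$.

### B. Joint LP Decoder

A *flow* is a family $g=(g_i)$ of distributions on the sections in which the final state under $g_i$ has the same law as the initial state under $g_{i+1}$. Equivalently, $g$ lists the edge marginals of a random path. Its input marginals are $(\mathcal Qg)_i=\sum_{e:x(e)=1}g_{i,e}$.

For $u\in[0,1]^N$, start in a fixed state, draw independent inputs with means $u_i$, and follow a fixed edge for each state and input. This gives a flow $g^u$ with $\mathcal Qg^u=u$.

The local codeword polytope $\mathrm{LCP}_j$ is the convex hull of $\mathcal E_j$. It consists of the points of the unit cube at $\ell_1$ distance at least 1 from every odd pattern [2]. Hence
$$[\tfrac13,\tfrac23]^{\mathcal N(j)}\subseteq \mathrm{LCP}_j\qquad\text{if }|\mathcal N(j)|\ge3. \tag{1}$$
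A flow is *feasible* if $\mathcal Qg$ restricted to $\mathcal N(j)$ lies in $\mathrm{LCP}_j$ for every $j$. The joint LP decoder minimizes $\langle b,g\rangle$ over feasible flows, and $P^*$ denotes the minimum.

We describe LPs by nodes and links. Node $v$ has a finite configuration set $\Omega_v$, a cost vector $c_v$, and a distribution $\mu_v$ on $\Omega_v$. Link $a$ joins two distinct nodes and requires its *residual* $r_a(\mu)=\sum_{v\in a}A_{a,v}\mu_v$ to vanish. We write $r=A\mu$. For any multipliers $m$,
$$D_c(m)=\sum_v\min_{\omega\in\Omega_v}(c+A^{\top}m)_v(\omega)$$
is a lower bound on $\langle c,\mu\rangle$ whenever $A\mu=0$.

> **Problem-P.** The nodes are the sections, with distributions $g_i$ and costs $b_i$, and the checks, with distributions $w_j$ on $\mathcal E_j$ and zero cost. For $1\le i<N$ and $k\in\mathcal S_i$, a scalar link equates the probabilities of state $k$ under $g_i$ and $g_{i+1}$. For $i\in\mathcal N(j)$, a scalar link equates $(\mathcal Qg)_i$ with the probability $z_{i,j}$ that bit $i$ is one under $w_j$.

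Here $A$ has entries in $\{0,\pm1\}$, $|r_a|\le1$, and the optimum is $P^*$. The theorem we improve can be paraphrased as follows.

**Theorem 2** (Kim and Pfister [8]). *Given $\delta>0$, their cyclic solver, run long enough with large enough softening parameters, produces a feasible point of Problem-P with value within $\delta N$ of $P^*$.*

**Definition 3.** A deterministic decoder is *$T$-local* if its output at section $i$ depends only on the metrics within distance $T$ of $i$ in the graph of Problem-P. It may depend arbitrarily on the code, the trellis, and a given bound on the spreads.

## III. New Results: Parallel Joint LP Decoder

In this section the trellis is $\nu$-connected, all bit and check degrees are at most $d$, and all check degrees are at least three. Implied constants depend only on $\nu,\sigma,d$.

### A. Parallel Decoder Derivation

The first step replaces the global softening parameters of [8] by one temperature per node. The decoder state is $Z=(\Gamma,q)$, where $\Gamma_v\in\mathbb R^{\Omega_v}$ accumulates metrics and $q_a\in\mathbb R$ accumulates residuals. Define
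$$W_v=1+\sum_{a\ni v}\cosh q_a,\qquad \Psi(Z)=\sum_vW_v\Big(1+\ln\sum_{\omega}\mathrm e^{-\Gamma_v(\omega)/W_v}\Big).$$
Differentiation gives $\nabla\Psi=(-\mu,m)$, where
$$\mu_v(\omega)\propto \mathrm e^{-\Gamma_v(\omega)/W_v},\qquad m_a=\sinh(q_a)\sum_{v\in a}\big(1+\mathrm{Ent}(\mu_v)\big)$$
and Ent is entropy in nats. A persistently violated link thus receives a large multiplier, and it raises the temperature of its two nodes in proportion.

The second step moves $Z$ along $F(Z)=(c+A^\top m,\;A\mu)$. The terms containing $A$ cancel in the inner product
$$\langle\nabla\Psi(Z),F(Z)\rangle=-\langle c,\mu(Z)\rangle. \tag{2}$$

The third step restores feasibility. Call two positions *close* if they differ by at most $2\nu$ or share a check, and let dist be the resulting graph distance. Each position is close to at most $\Delta=4\nu+d^2$ others. Put $\kappa=1/(60\nu\sigma)$.

**Lemma 4.** *Let $\mu=(g,w)$ be any family of node distributions, and let $\rho_i$ be the largest $|r_a(\mu)|$ over the links at section $i$ (zero if there are none). Suppose $\theta\in[0,1]^N$ satisfies*
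$$(1-\theta_i)\rho_i\le\kappa\theta_i\ \text{ for all }i,\qquad \theta_k\le(1+\kappa)\theta_i\ \text{ for all close }i,k. \tag{3}$$
*Then there is a feasible flow $\hat g$ with $\|\hat g_i-g_i\|_{TV}\le2\theta_i$. Each $\hat g_i$ is computed in $O(1)$ operations from the $g_k,\theta_k$ with $|k-i|\le2\nu$ and from data that depend only on the trellis.*

*Proof.* For close $i,k$, condition (3) gives $|\theta_k-\theta_i|\le\kappa\theta_i$ and $\theta_k\le2\theta_i$. Let $g^\circ=g^u$ with $u\equiv\frac12$, and put
$$\tilde g_i=(1-\theta_i)g_i+\theta_ig^\circ_i.$$

We first turn $\tilde g$ into a flow. Let $\pi^-,\pi^+,\pi^\circ$ be the laws of the state at time $k$ under $g_k$, $g_{k+1}$ and $g^\circ$. The laws of that state under $\tilde g_k$ and $\tilde g_{k+1}$ differ by
$$(1-\theta_k)(\pi^--\pi^+)+(\theta_{k+1}-\theta_k)(\pi^+-\pi^\circ).$$
The total variation norm of this vector is at most $(\sigma/2+1)\kappa\theta_k\le\sigma\kappa\theta_k$. Coupling the two laws maximally at each time gives a Markov chain of edges $e_1,\dots,e_N$ with $e_k\sim\tilde g_k$ and
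$$\Pr[s'(e_k)\ne s(e_{k+1})]\le\sigma\kappa\theta_k.$$

Partition the positions into intervals with lengths in $[\nu,2\nu)$. If a mismatch occurs at some $k$ in an interval $[i_1,i_2]$, replace the edges of that interval by a fixed path from $s(e_{i_1})$ to $s(e_{i_2+1})$. For the last interval, use $s'(e_N)$ as the endpoint. These paths exist by $\nu$-connectedness. No replacement changes the initial state of an interval, so the result is a path. Its edge marginals $\hat g$ form a flow, and the union bound gives
$$\|\hat g_i-\tilde g_i\|_{TV}\le4\nu\sigma\kappa\theta_i\le\theta_i. \tag{4}$$
Since $\|\tilde g_i-g_i\|_{TV}\le\theta_i$, the distance bound follows. The marginals on an interval depend only on $\tilde g_{i_1},\dots,\tilde g_{i_2+1}$, which gives the locality claim.

Now fix a check $j$, and let $\vartheta$ be the value of $\theta$ at one of its bits. For $i\in\mathcal N(j)$,
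$$(\mathcal Q\hat g)_i-(1-\vartheta)z_{i,j}-\tfrac\vartheta2=(\mathcal Q\hat g-\mathcal Q\tilde g)_i+(1-\theta_i)\big((\mathcal Qg)_i-z_{i,j}\big)+(\vartheta-\theta_i)\big(z_{i,j}-\tfrac12\big).$$
By (3) and (4), the right side has magnitude at most $(8\nu\sigma+\frac52)\kappa\vartheta\le\vartheta/6$. On $\mathcal N(j)$, therefore, $\mathcal Q\hat g$ is a convex combination of $(z_{i,j})_i\in\mathrm{LCP}_j$ and a point of $[\frac13,\frac23]^{\mathcal N(j)}$. By (1), it lies in $\mathrm{LCP}_j$. ∎

The three steps combine into Algorithm 1. Let $\ell=1+\max_v\ln|\Omega_v|$, $L=30\ell^2$ and $\eta=1/(2L)$.

> **Algorithm 1: Parallel joint LP decoding**, with parameters $B>0$ and $T\ge1$.
>
> - Step 1. Set $c=b/B$ and $Z=0$.
> - Step 2. Repeat $T$ times: compute $Z'=Z+\eta F(Z)$, then replace $Z$ by $Z^+=Z+\eta F(Z')$.
> - Step 3. Let $\bar\mu,\bar m$ be the averages of $\mu(Z'),m(Z')$ over the iterations. With $t=\eta T$ and $\rho$ computed from $\bar\mu$, set
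> $$\theta_i=\min\Big\{1,\ \max\Big\{\frac1t,\ \frac1\kappa\max_k\rho_k(1+\kappa)^{-\mathrm{dist}(i,k)}\Big\}\Big\}.$$
> - Step 4. Output the flow $\hat g$ given by Lemma 4 for $\bar\mu$ and $\theta$, and the multipliers $B\bar m$.

**Remark 5.** Evaluating $F$ takes a constant number of simultaneous exchanges across all links. At a check, $\Gamma_j$ is linear in the bits, so the marginals follow the tanh rule of belief propagation. In Step 3, only distances below $\ln(t/\kappa)/\ln(1+\kappa)$ matter, because $\rho_k\le1$. Thus $O(1+\log T)$ rounds of passing maxima compute $\theta$.

### B. Convergence Analysis

**Lemma 6.** *For every cost vector $c$, the averages in Algorithm 1 satisfy*
$$t\big(\langle c,\bar\mu\rangle-D_c(\bar m)\big)+\sum_a\cosh\big(t\,r_a(\bar\mu)\big)\le\Psi(0).$$

*Proof.* Along a line with direction $(\dot\Gamma,\dot q)$, the term of $\Psi$ at node $v$ has second derivative
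$$\frac1{W_v}\mathrm{Var}_{\mu_v}\Big(\dot\Gamma_v-\frac{\dot W_v}{W_v}\Gamma_v\Big)+\big(1+\mathrm{Ent}(\mu_v)\big)\ddot W_v, \tag{5}$$
where $\ddot W_v=\sum_{a\ni v}\dot q_a^2\cosh q_a$. In particular, $\Psi$ is convex.

Cauchy–Schwarz gives $\dot W_v^2\le W_v\ddot W_v$. Also, $-\ln\mu_v(\omega)$ exceeds $\ln|\Omega_v|+z$ with $\mu_v$-probability at most $\mathrm e^{-z}$. Hence $\mathrm{Var}(\Gamma_v/W_v)\le\mathbb E(\ln\mu_v)^2\le\ell^2+1\le2\ell^2$. So (5) is at most $2\|\dot\Gamma_v\|_\infty^2/W_v+5\ell^2\ddot W_v$.

Fix an iteration. With $W'_v$ and $C_a=\cosh q'_a$ evaluated at $Z'$, define
$$\|(\dot\Gamma,\dot q)\|^2=\sum_v\frac{\|\dot\Gamma_v\|_\infty^2}{W'_v}+\sum_aC_a\dot q_a^2.$$
Let $\mathcal R$ be the convex set of states with $|q_a-q_a'|\le1$ for all $a$. On $\mathcal R$, each $\cosh q_a$ and each $W_v$ is within a factor $\mathrm e$ of its value at $Z'$. Each link has two nodes, so the second derivative of $\Psi$ on $\mathcal R$ is at most $L\|(\dot\Gamma,\dot q)\|^2$. Both $Z$ and $Z^+$ lie in $\mathcal R$, since their $q$-coordinates are within $2\eta$ of $q'$.

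Put $\xi=\mu(Z)-\mu(Z')$, $\zeta=m(Z)-m(Z')$, and
$$Y=\sum_vW_v'\|\xi_v\|_1^2+\sum_a\frac{\zeta_a^2}{C_a},\qquad G(U)=\Psi(U)-\Psi(Z')-\langle\nabla\Psi(Z'),U-Z'\rangle\ge0.$$
By Cauchy–Schwarz,
$$\|(A^\top\zeta)_v\|_\infty^2\le W_v'\sum_{a\ni v}\frac{\zeta_a^2}{C_a},\qquad (A\xi)_a^2\le2\sum_{v\in a}\|\xi_v\|_1^2.$$
Since $Z^+-Z'=-\eta(A^\top\zeta,A\xi)$, we get $\|Z^+-Z'\|^2\le2\eta^2Y$. Therefore $G(Z^+)\le L\eta^2Y=Y/(4L)$.

Next, let $U$ have components $-W_v'\|\xi_v\|_1\,\mathrm{sign}(\xi_v)$ and $\zeta_a/C_a$. Then $\langle\nabla G(Z),U\rangle=\|U\|^2=Y$. The bound $|m_a|\le2\ell\cosh q_a$ gives $|\zeta_a|/C_a\le8\ell$, so $Z-U/L\in\mathcal R$. Therefore
$$0\le G(Z-U/L)\le G(Z)-\frac{Y}{2L}.$$

It follows that $G(Z^+)\le G(Z)$. By (2), this says $\Psi(Z^+)\le\Psi(Z)-\eta\langle c,\mu(Z')\rangle$. Summing over the iterations, the final state satisfies $\Psi\le\Psi(0)-t\langle c,\bar\mu\rangle$. That state is $\Gamma=t(c+A^\top\bar m)$, $q=tA\bar\mu$. The lemma follows from $\Psi\ge\sum_a\cosh q_a-\sum_v\min\Gamma_v$. ∎

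**Theorem 7.** *Suppose the trellis is $\nu$-connected, all degrees are at most $d$, all check degrees are at least three, and $\frac1N\sum_i\beta_i^2\le B^2$. Then Algorithm 1 is $O(T)$-local, uses $O(NT)$ operations, and outputs a feasible flow with*
$$0\le\langle b,\hat g\rangle-P^*\le\langle b,\hat g\rangle-D_b(B\bar m)\le\frac{CBN}{T},$$
*where $C$ is bounded by a polynomial in $\nu,\sigma,d$. In particular, $\lceil CB/\delta\rceil$ iterations give accuracy $\delta$ per symbol for every $N$.*

*Proof.* The weights in Step 3 satisfy (3). Feasibility, locality and the operation count thus follow from Lemma 4 and Remark 5.

Let $p\ge2$ be the least integer with $(1+\kappa)^p\ge2\Delta$. Put
$$\alpha_i=\max_k\rho_k(1+\kappa)^{-\mathrm{dist}(i,k)},\qquad \Lambda=\frac1N\sum_a\cosh\big(t\,r_a(\bar\mu)\big).$$
At most $\Delta^l$ positions lie at distance $l$ from a given position, and each link meets at most two sections. Using $|z|^p\le2\,p!\cosh z$, we obtain
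$$\sum_i\alpha_i^p\le\sum_k\rho_k^p\sum_{l\ge0}\frac{\Delta^l}{(1+\kappa)^{pl}}\le4\sum_a|r_a(\bar\mu)|^p\le\frac{8\,p!\,N\Lambda}{t^p}.$$
The root mean square of $\alpha$ is therefore at most $3p\Lambda^{1/p}/t$. Since $\theta_i\le1/t+\alpha_i/\kappa$, Lemma 4 and Cauchy–Schwarz give
$$\langle b,\hat g\rangle-\langle b,\bar\mu\rangle\le2\sum_i\beta_i\theta_i\le\frac{BN}t\Big(2+\frac{6p}\kappa\Lambda^{1/p}\Big).$$
Adding the inequality of Lemma 6, multiplied by $B/t$, yields
$$\langle b,\hat g\rangle-D_b(B\bar m)\le\frac{BN}{\eta T}\Big(\frac{\Psi(0)}N+2+\frac{6p}\kappa\Lambda^{1/p}-\Lambda\Big).$$
Because $\Lambda^{1/p}\le\max\{1,\sqrt\Lambda\}$, the last two terms sum to at most $(6p/\kappa)^2$. Finally, with absolute constants, $\ell=O(d+\log\sigma)$, $\Psi(0)=O(\ell(\sigma+d)N)$ and $p=O(\kappa^{-1}\log\Delta)$. ∎

For an intersymbol-interference channel with Gaussian noise at a fixed SNR, $\beta_i$ is at most an affine function of the magnitude of the received sample. A constant $B$ is then valid with probability tending to one.

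## IV. New Results: Arbitrary Channels and Codes

We now drop the assumptions on connectivity and degrees. Let $n=N+|H|$ and $\beta=\sum_i\beta_i$. Implied constants in this section are absolute.

### A. Asynchronous Decoder Derivation

The first step simplifies the code. While some check has degree one, we *freeze* its bit: we delete the edges with input one from that section, and remove the bit from all checks. Empty checks are dropped. We then replace each check of degree above three by a chain of degree-three checks, with the partial parities as auxiliary bits.

These changes preserve the set of feasible flows. Frozen bits are zero in every feasible flow. A law on even patterns determines a law on the partial parities, and conversely, laws along a chain that agree on the shared bits can be glued together.

A check of degree two forces two marginals to be equal, so such checks partition the unfrozen and auxiliary bits into *classes*. An *occurrence* of a class is a section, or a socket of a degree-three check, whose bit lies in the class. There are $O(n)$ occurrences in total.

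The second step replaces long chains of equalities by trees. Given $k$ leaves at level 0, we repeatedly pair consecutive nodes until one root remains. An unpaired node gets a parent of its own. The link from a level-$l$ node to its parent has *tolerance* $\tau_a=(3/4)^l$. There are at most $2k/2^l$ such links, so
$$\sum_{a\text{ on a leaf-to-root path}}\tau_a\le4,\qquad\sum_a\tau_a^{-2}\le18k. \tag{6}$$

> **Problem-T.** Start with the section nodes, which carry the costs $b_i$, and the degree-three check nodes. Add the following trees, with zero costs.
>
> - For each class, add a tree over its occurrences. An inner node holds one bit, and each link equates the laws of two bits.
> - Add one tree over the sections in time order. The *boundary* of an edge is $(s(e),s'(e))$. A configuration of an inner node lists, for each child, the boundary of some configuration of that child. If there are two children, the first boundary must end where the second begins. The boundary of the configuration is its first and last state. Each link equates the law of a child's boundary with the law of the parent's entry for that child.

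Problem-T is built in $O(\sigma^3n)$ operations. Each node has at most three links and at most $\sigma^3$ configurations. Each residual is a difference of two laws on at most $\sigma^2$ symbols, so
$$\|r_a\|_2\le2,\qquad\|r_a\|_{TV}\le\tfrac\sigma2\|r_a\|_2,\qquad\|A_{a,v}^\top m_a\|_\infty\le\|m_a\|_2.$$
A feasible flow comes from a random path, so it extends to a solution of Problem-T with the same cost. The dual function of Problem-T therefore satisfies $D_b(m)\le P^*$.

**Lemma 8.** *If $\theta>0$ and $\|r_a(\mu)\|_2\le\theta\tau_a$ for all links, then $O(\sigma^3n)$ operations produce a feasible flow with $\langle b,\hat g\rangle\le\langle b,\mu\rangle+14\sigma\theta\beta$.*

*Proof.* Let $\lambda=12\sigma\theta$, and set $u_i=0$ at frozen positions. If $\lambda\ge1$, set $u_i=\frac12$ elsewhere. Then $g^u$ is feasible and costs at most $\beta$.

Suppose $\lambda<1$. By (6), the total variation residuals on any leaf-to-root path sum to at most $\lambda/6$. Process the trellis tree from the root down. Give each child the boundary law prescribed by its updated parent, and keep its conditional law given the boundary (choosing one arbitrarily where it is undefined). In total variation, the change at a child is at most the change at its parent plus the residual of their link.

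Sampling the updated tree from the root down generates a path. The updated sections therefore form a flow $g'$, with $\|g_i'-\mu_i\|_{TV}\le\lambda/6$.

For a bit $i$, let $z_i$ be the probability of a one at the root of its class tree. Every occurrence of the class has a marginal within $\lambda/6$ of $z_i$. At each unfrozen position, then, $|(\mathcal Qg')_i-z_i|\le\lambda/3$, and we may set
$$u_i=\tfrac12+\tfrac{1-\lambda}\lambda\big(z_i-(\mathcal Qg')_i\big)\in[0,1],\qquad\hat g=(1-\lambda)g'+\lambda g^u.$$
The unfrozen input marginals of $\hat g$ are $\hat z_i=(1-\lambda)z_i+\lambda/2$. Use the same formula for the auxiliary bits, so that $\hat z$ is constant on each class.

If a degree-three check has marginals $\zeta$ under $\mu$, then $\hat z=(1-\lambda)\zeta+\lambda\zeta'$ on its sockets, for some $\zeta'\in[\frac13,\frac23]^3$. By (1), $\hat g$ is feasible. Finally, $\|\hat g_i-\mu_i\|_{TV}\le7\lambda/6=14\sigma\theta$, which gives the cost bound. ∎

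The third step keeps each accumulated residual $q_a$ inside the ball of radius $\tau_a$. On that ball, define
$$s_a(q)=\tau_a-\|q\|_2^2/\tau_a,\qquad\psi_a=s_a^{-2}.$$
Then $\nabla\psi_a=4q/(\tau_as_a^3)$ and $\nabla^2\psi_a=4I/(\tau_as_a^3)+24qq^\top/(\tau_a^2s_a^4)$. Thus $\psi_a$ is convex. Since $s_a\le\tau_a\le1$,
$$\|\nabla\psi_a\|_2\le4s_a^{-3},\qquad\|\nabla^2\psi_a\|_2\le28s_a^{-4}. \tag{7}$$

Each node has its own clock $t_v$, which acts as its softening parameter and advances in smaller steps near the barrier. We assume $\beta>0$, since otherwise every feasible flow is optimal. Put $\eta=1/100$ and
$$E=\sum_a\tau_a^{-2}+\sum_v(1+\ln|\Omega_v|)=O(n\log\sigma),\qquad c=\frac{E}{\sigma\beta}\,b.$$
Note that $\sum_v\|c_v\|_\infty\le E$.

> **Algorithm 2: Asynchronous joint LP decoding**, with horizon $K\ge1$.
>
> - Step 1. Set all $t_v$, $q_a$ and $M_a$ to zero.
> - Step 2. While some node $v$ has $t_v<K$ and no neighbor with a smaller clock, update such a node:
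>   - (i) Set $h=\min\{K-t_v,\ \eta,\ \eta\min_{a\ni v}s_a(q_a)^2\}$.
>   - (ii) Set $\tilde\Gamma_v=(t_v+h)c_v+\sum_{a\ni v}A_{a,v}^\top\big(M_a+h\nabla\psi_a(q_a)\big)$. The node *holds* $\mu_v\propto\mathrm e^{-\tilde\Gamma_v}$ during $[t_v,t_v+h)$.
>   - (iii) For each link $a$ from $v$ to a node $v'$ with $h'=\min\{h,t_{v'}-t_v\}>0$, add $h'r_a(\mu)$ to $q_a$. Then, using the new $q_a$, add $h'\big(\nabla\psi_a(q_a)+\psi_a(q_a)r_a(\mu)\big)$ to $M_a$.
>   - (iv) Increase $t_v$ by $h$.
> - Step 3. Apply Lemma 8, with $\theta=1/K$, to the time average $\bar\mu$ of the held distributions. Output $\hat g$ and $\bar m=\sigma\beta M/(EK)$.

### B. Convergence Analysis

Let $\mu(t)$ denote the distributions held at time $t$. Each link is always advanced to the smaller of its two clocks. Its time axis is cut into pieces by the updates of its two nodes, and its residual is constant on each piece. Interpolating linearly,
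$$\dot q_a=r_a(\mu(t)),\qquad\dot M_a=\nabla\psi_a(q_a^+)+\psi_a(q_a^+)\,r_a(\mu(t)),$$
where $q_a^+$ is the value of $q_a$ at the end of the current piece.

While $s_a>0$, we have $|\dot s_a|\le4$. Suppose a node of $a$ begins a holding interval when $s_a=s_0$. That interval has length at most $\eta s_0^2\le\eta s_0$, so throughout it
$$0.96\,s_0\le s_a\le1.04\,s_0. \tag{8}$$
In particular, $\|q_a\|_2<\tau_a$ at all times. Define
$$X(t)=\int_0^t\mu,\qquad\Gamma(t)=tc+A^\top M(t),\qquad\Phi(t)=\sum_a\psi_a(q_a(t)).$$

**Lemma 9.** *Whenever $t\le\min_vt_v$, we have $\Phi(t)\le32E$. If all clocks equal $K$, then $\langle c,X(K)\rangle\le\sum_v\min\Gamma_v(K)+E$.*

*Proof.* Put $\gamma_a=\psi_a(q_a^+)\|r_a\|_2^2$. The vector $q_a^+-q_a$ is a nonnegative multiple of $r_a$, so convexity gives $\langle r_a,\dot M_a\rangle\ge\frac{d}{dt}\psi_a(q_a)+\gamma_a$. Hence
$$\sum_v\int_0^t\langle\mu_v,\dot\Gamma_v\rangle\ge\langle c,X(t)\rangle+\Phi(t)-\Phi(0)+\sum_a\int_0^t\gamma_a. \tag{9}$$

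We bound the left side using the soft minimum $\phi(\Gamma)=-\ln\sum_\omega\mathrm e^{-\Gamma(\omega)}$. Consider a holding interval $J=[t_0,t_0+h)\subseteq[0,t]$ of node $v$. The concave function $\phi-\langle\mu_v,\cdot\rangle$ is maximal at $\tilde\Gamma_v$. A displacement $\xi$ from that point lowers it by at most $\frac12\|\xi\|_\infty^2$, because its second derivative is minus a variance. Therefore
$$\int_J\langle\mu_v,\dot\Gamma_v\rangle\le\phi(\Gamma_v(t_0+h))-\phi(\Gamma_v(t_0))+\tfrac12\|\Gamma_v(t_0+h)-\tilde\Gamma_v\|_\infty^2. \tag{10}$$
The last difference equals $\sum_{a\ni v}A_{a,v}^\top\xi_a$, where
$$\xi_a=\int_J\Big(\nabla\psi_a(q_a^+)-\nabla\psi_a(q_a(t_0))+\psi_a(q_a^+)r_a\Big).$$
Write $s_0=s_a(q_a(t_0))$. By (7), (8) and $h\le\eta s_0^2$,
$$\|\xi_a\|_2\le\Big(\frac{28h}{(0.96s_0)^4}+\frac1{(0.96s_0)^2}\Big)\int_J\|r_a\|_2\le\frac2{s_0^2}\int_J\|r_a\|_2.$$
Cauchy–Schwarz and (8) then give $\|\xi_a\|_2^2\le4\eta s_0^{-2}\int_J\|r_a\|_2^2\le5\eta\int_J\gamma_a$. Node $v$ has at most three links, so the last term of (10) is at most $\frac12\sum_{a\ni v}\int_J\gamma_a$. Each link has two nodes, so the last sum in (9) covers all these terms.

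Node $v$ may also have one interval with $t_0<t<t_0+h$. On $[t_0,t]$, the integral of $\langle\mu_v,\dot\Gamma_v\rangle$ exceeds the increment of $\phi$ by at most $2\|\Gamma_v(t)-\Gamma_v(t_0)\|_\infty$. Since $\|\dot M_a\|_2\le6(0.96s_0)^{-3}$, this excess is at most
$$2\eta\|c_v\|_\infty+15\eta\sum_{a\ni v}\psi_a(q_a(t)).$$
The total excess $R(t)$ is thus at most $E+\Phi(t)/2$. It is absent when $t=K$.

Now sum over all intervals and nodes. Using $\phi(0)=-\ln|\Omega_v|$, $\phi\le\min$ and $\Phi(0)=\sum_a\tau_a^{-2}$, we get
$$\langle c,X(t)\rangle+\Phi(t)\le\sum_v\min\Gamma_v(t)+E+R(t). \tag{11}$$
This proves the second claim.

For the first claim, let $t>0$. The average $X(t)/t$ has residuals $q_a(t)/t$, so Lemma 8 applies to it with $\theta=1/t$. Together with weak duality, this gives
$$\sum_v\min\Gamma_v(t)=tD_c(M(t)/t)\le\frac{tE}{\sigma\beta}P^*\le\langle c,X(t)\rangle+14E.$$
Substituting in (11) yields $\Phi(t)\le16E+\Phi(t)/2$. ∎

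**Theorem 10.** *Consider any binary-input FSC with finite branch metrics, any parity-check matrix $H$, and any $\varepsilon\in(0,1]$. With $K=15\sigma/\varepsilon$, Algorithm 2 uses $O\big(\sigma^4\log\sigma\cdot(N+|H|)/\varepsilon\big)$ operations and outputs a feasible flow with*
$$0\le\langle b,\hat g\rangle-P^*\le\langle b,\hat g\rangle-D_b(\bar m)\le\varepsilon\sum_i\beta_i.$$
*In particular, if $\sigma=O(1)$, $|H|=O(N)$ and $\sum_i\beta_i=O(N)$, then accuracy $\delta\le1$ per symbol takes $O(N/\delta)$ operations.*

*Proof.* First suppose that Step 2 always selects a node with the least clock. By Lemma 9, every step has $h\ge\min\{K-t_v,\eta/(32E)\}$, so all clocks reach $K$.

Let $J$ be a holding interval of $v$ other than its last. By (8), for all $t\in J$,
$$\frac1{|J|}\le\frac1\eta\Big(1+2\sum_{a\ni v}\psi_a(q_a(t))\Big).$$
Integrate over $J$ and sum over all such intervals. There are at most $E$ nodes, so the number of updates is at most
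$$E+\frac1\eta\int_0^K\big(E+4\Phi(t)\big)\,dt=O(EK).$$

An update of $v$ at time $t$ depends only on the holding intervals and distributions of $v$ and its neighbors during $[0,t)$. By induction, every order allowed in Step 2 performs the same updates. It therefore suffices to keep an unsorted list of eligible nodes, at cost $O(1)$ per update. Each update takes $O(\sigma^3)$ operations, which gives the stated count.

Finally, $\bar\mu$ has residuals $q_a(K)/K$, so Step 3 is valid. Lemma 9, after rescaling, gives $\langle b,\bar\mu\rangle\le D_b(\bar m)+\sigma\beta/K$. Lemma 8 adds at most $14\sigma\beta/K$, and the total is $\varepsilon\beta$. ∎

## V. Performance Limits of Local Joint LP Decoders

The rate in Theorem 7 cannot be improved, even on a memoryless channel. The proof is an indistinguishability argument of the kind used in distributed computing [17].

**Theorem 11.** *For every odd $N\ge3$, there is a code with check degree three and bit degree at most two with the following property. For every $T\ge1$ and every $T$-local decoder on the one-state trellis whose output is always feasible, some metrics with all $\beta_i\le2$ give*
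$$\langle b,\hat g\rangle-P^*\ge\frac12\Big\lfloor\frac{N-1}{4T}\Big\rfloor.$$

*Proof.* Use the checks $\{2k-1,2k,2k+1\}$ for $1\le k\le(N-1)/2$. Let $R=\lfloor(N-1)/(4T)\rfloor$, and draw independent uniform bits $\xi_0,\dots,\xi_R$. At the marked positions $1+4Tl$, $0\le l\le R$, charge 2 for the input that differs from $\xi_l$. At even positions, charge 1 for input one. All other metrics are zero.

Let $f=\mathcal Q\hat g$. Assign check $k$ the coordinate $2k$, so that every link changes the coordinate by at most one. Position $1+4Tl+2T$ is then farther than $T$ from every mark. Hence the value $\varphi_l$ of $f$ there does not depend on $\xi$.

Feasibility gives $f_{2k}\ge|f_{2k-1}-f_{2k+1}|$. By the triangle inequality,
$$\langle b,\hat g\rangle=2\sum_{l=0}^R|f_{1+4Tl}-\xi_l|+\sum_kf_{2k}\ge\sum_{l=0}^{R-1}\big(|\xi_l-\varphi_l|+|\varphi_l-\xi_{l+1}|\big).$$
The right side has mean $R$. On the other hand, consider the codeword whose odd positions repeat the most recent $\xi_l$. It costs $\sum_l|\xi_l-\xi_{l+1}|$, which has mean $R/2$. Some choice of $\xi$ therefore gives a gap of at least $R/2$. ∎

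**Remark 12.** No local decoder can dispense with connectivity or with the lower bound on check degrees. Take either two channel states that never communicate and no checks, or one state and the checks $\{i,i+1\}$. In each case a single probability can be read from both $\hat g_1$ and $\hat g_N$: that of the state, or that of the common bit. If $N>2T+1$, these two outputs depend on disjoint sets of metrics, so this probability is constant. Charging 1 in every section for the likelier alternative gives a gap of at least $N/2$. Algorithm 2 avoids this obstruction by communicating along its trees.

## VI. Conclusions

We have given explicit rates for approximate joint LP decoding with an exactly feasible output, for a fixed channel and metrics of bounded mean-square spread. For $\nu$-connected trellises and bounded-degree codes with check degrees at least three, the worst-case number of local iterations is $\Theta(1/\delta)$, uniformly in $N$. For all binary-input FSCs and all parity-check matrices, $O((N+|H|)/\delta)$ operations suffice. As in [8], the guarantees concern the LP objective rather than the word error rate. The constants are large and have not been optimized, and finite-precision behavior remains to be studied.
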